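\documentclass[10pt,aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short proofs of stability and expressivity in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir can receive its input through reset qubits or through its Hamiltonian. Xia, Cao, Qiu, and Li separated the two schemes: resetting gives outputs of bounded degree in each input, whereas every non-trivial Hamiltonian drive gives a transcendental update map. Here we prove this separation in a few lines. Transcendence follows from the boundedness of quantum channels and the trace of the squared generator, without perturbation theory or Puiseux series. We also give a short proof of their result on random Clifford reservoirs. One counting identity replaces their Poisson and branching-process arguments and is exact at every size. On $N$ qubits the echo state property holds with probability $\frac34(1-4^{-N})^{-1}$, and, given this property, the long-time state has on average at most $3-2^{1-N}$ nonzero Pauli components. Two clauses about the infinite past in the original statements are false if read literally, and we give counterexamples to both.
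\end{abstract}

\maketitle

\section{Introduction}

\subsection{Two Ways to Drive a Quantum Reservoir}

Quantum reservoir computing feeds a time series into a fixed quantum system and trains a linear readout of its observables. The input may overwrite some of the qubits~\cite{FN} or modulate the Hamiltonian of a dissipative system~\cite{Sannia}. In either case one asks whether the reservoir forgets its initial state, which is the echo state property (ESP), and which functions of the input it computes.

The role of the encoding as a source of nonlinearity was studied by Govia \emph{et al.}~\cite{Govia} and Mujal \emph{et al.}~\cite{Mujal}. Mart\'inez-Pe\~na and Ortega~\cite{MPO} described finite-dimensional reservoirs as state-affine systems. Xia, Cao, Qiu, and Li~\cite{XCQL} then gave three theorems. The first concerns the ESP of random Clifford reservoirs. The second bounds the degree attainable by resetting, and the third shows that Hamiltonian encoding escapes every such bound. The same contrast appears in the later capacity analysis of Ref.~\cite{JMH}.

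\subsection{The Existing Proofs: Spectra, Cycles, and Branching}

The only proofs of these theorems that we know are those of Ref.~\cite{XCQL}. Transcendence is obtained there by following an eigenvalue branch at large complex input, deducing exponential growth along a ray, and comparing with Puiseux expansions. The degree bound passes through a state-affine reduction and a Volterra series.

For Clifford reservoirs, Ref.~\cite{XCQL} asserts a Poisson law for the number of Pauli cycles that avoid the reset qubit, and it models the surviving Pauli strings by a Galton--Watson tree. The Poisson law is not derived, and the tree calculation does not account for conditioning on the ESP. The tree also has the wrong distribution: it allows six nonzero components, while the true number is always a power of two [Eq.~\eqref{eq:state}].

We keep from Ref.~\cite{XCQL} the idea of detecting the ESP through Pauli cycles. Related cycle criteria occur for Clifford-routed reservoirs~\cite{WQ} and quantum convolutional encoders~\cite{PTO}. The resulting counting problem is a symplectic analogue of counting partial linear maps with no nonzero invariant subspace~\cite{Ram}. We solve it by M\"obius inversion and Weisner's identity~\cite{Weisner}. For general linear groups, the cancellation we need is known~\cite[Proposition~2.5]{Moller}. All of these steps are proved below.

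\subsection{Summary of Main Results}

The theorems are numbered as in Ref.~\cite{XCQL}, and their proofs are independent of one another.

\textit{1. An exact count for Clifford reservoirs.---}
The probability that the ESP fails equals the expected number of non-identity Pauli strings that avoid the reset qubit and are fixed, up to sign, by the circuit. This identity and its conditional version give both constants, $3/4$ and $3$.

\textit{2. The degree bound for qubit resetting.---}
Each input occurs in exactly one factor of a product of channels. This observation is already in Ref.~\cite{XCQL}; we only remove the reduction around it.

\textit{3. Transcendence of Hamiltonian encoding.---}
Every entry of the update matrix is entire and bounded on the real axis, so it is constant or transcendental. One trace shows that the entries cannot all be constant.

Theorem~\ref{thm:ham} is proved exactly as originally stated. In each of Theorems~\ref{thm:cliff} and~\ref{thm:reset}, one clause about the infinite past has to be corrected. We state each correction after the theorem and prove in Appendix~\ref{app:counter} that it is needed.

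\section{Qubit Resetting: Stability and Degree}

\subsection{The Qubit-Resetting Architecture}

The reservoir has $N$ qubits and a fixed unitary $U$. At step $k$, the input $u_k\in[0,1]$ overwrites the first $m<N$ qubits:
\begin{equation}
\rho_k=\Phi_{u_k}(\rho_{k-1}),\qquad
\Phi_u(\rho)=U\left[\left(\frac{I+uZ}{2}\right)^{\otimes m}\otimes\Tr_{1,\dots,m}\rho\right]U^\dagger .
\label{eq:reset}
\end{equation}
A run starts at time $-\tau$ and is read at time $0$. The Pauli-Liouville vector $r_k$ lists the numbers $2^{-N/2}\Tr(\rho_kP)$ over all $4^N$ Pauli strings $P$. The memory vector $x_k$ is the part of $r_k$ indexed by strings that act trivially on the reset qubits. We write $\|\cdot\|_0$ for the number of nonzero entries.

\begin{definition}[Echo State Property~\cite{XCQL}]
The reservoir has the ESP if, for almost every $\bm u=(u_k)_{k\le0}$ under product Lebesgue measure, the difference between the vectors $x_0$ produced by any two initial states tends to zero as $\tau\to\infty$.
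\end{definition}

\subsection{Clifford Dynamics and the Expressivity Bound}

\begin{theorem}[Random Clifford Reservoirs]\label{thm:cliff}
Let $m=1$, and let $U$ be uniform in the $N$-qubit Clifford group.
\begin{enumerate}
\item[(a)] The ESP holds with probability $\frac34(1-4^{-N})^{-1}$.
\item[(b)] For every $\bm u$, the run from the maximally mixed state gives the same vector $r_0=r^*(\bm u,U)$ for all $\tau\ge N$. If the ESP holds, then $r_0\to r^*$ from every initial state, both for almost every $\bm u$ and for every $\bm u$ with $\sup_k u_k<1$.
\item[(c)] For every $\bm u$,
\begin{equation}
\E\bigl[\,\|r^*(\bm u,U)\|_0\bigm|\mathrm{ESP}\,\bigr]\le3-2^{1-N},
\end{equation}
with equality if no input is zero.
\end{enumerate}
\end{theorem}

\textit{Proof.} Appendix~\ref{app:cliff} writes $r^*$ in closed form and computes both quantities from the mean number of fixed Pauli strings. \hfill$\blacksquare$

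Letting $N\to\infty$ gives the constants of Ref.~\cite{XCQL}. Part (c) counts all $4^N$ components, so it also bounds the memory vector.

We count the nonzero entries of the limiting state. The argument in Ref.~\cite{XCQL} does the same, since it discards decaying components and starts from the maximally mixed state. Its printed statement, however, bounds the mean of $\lim_\tau\|x_0\|_0$ for every input and every initial state. That version is false, because the mean can grow at least linearly in $N$ (Appendix~\ref{app:counter}).

\begin{theorem}[Degree Bound for Qubit Resetting]\label{thm:reset}
For every $U$, $\tau$, initial state, and observable $O$, the output $\Tr(O\rho_0)$ is a real polynomial in $u_{-\tau+1},\dots,u_0$ of degree at most $m$ in each variable.
\end{theorem}

\textit{Proof.} We have $\rho_0=\Phi_{u_0}\cdots\Phi_{u_{-\tau+1}}(\rho_{-\tau})$. By Eq.~\eqref{eq:reset}, $\Phi_u$ is a polynomial of degree at most $m$ in $u$ whose coefficients are linear maps. Each variable occurs in only one factor. \hfill$\blacksquare$

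The degree bound survives the limit $\tau\to\infty$. Whenever the state at time $-L$ converges, take its limit as the initial state: the limiting output is then such a polynomial in the last $L$ inputs. It need not depend on only finitely many inputs, contrary to the wording of Ref.~\cite{XCQL} (Appendix~\ref{app:counter}).

\section{Hamiltonian Encoding: Transcendence from Boundedness}

\subsection{The Hamiltonian Encoding Architecture}

During step $k$, of length $\Delta t>0$, the state obeys the Lindblad equation
\begin{equation}
\dot\rho=-i[H_0+u_kH_1,\rho]+\sum_\mu\gamma_\mu\Bigl(L_\mu\rho L_\mu^\dagger-\tfrac12\{L_\mu^\dagger L_\mu,\rho\}\Bigr),
\end{equation}
with $H_0,H_1$ Hermitian, $\gamma_\mu\ge0$, and $u_k\in\mathbb R$. In the Pauli basis,
\begin{equation}
r_k=\mathcal E(u_k)\,r_{k-1},\qquad
\mathcal E(u)=\exp\bigl[\Delta t(\mathbf L_0+u\mathbf L_1)\bigr],
\end{equation}
where $\mathbf L_1$ is the matrix of $-i[H_1,\cdot\,]$.

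We need two facts. First, for real $u$ the matrix $\mathcal E(u)$ represents a channel $\Lambda$. Channels do not increase the trace norm, so the entries $2^{-N}\Tr[P\Lambda(P')]$ lie in $[-1,1]$. Second, if $H_1$ has eigenvectors $|a\rangle$ and eigenvalues $\eta_a$, then $-i[H_1,\cdot\,]$ multiplies $|a\rangle\langle b|$ by $-i(\eta_a-\eta_b)$. Hence
\begin{equation}
\Tr\mathbf L_1^2=-\sum_{a,b}(\eta_a-\eta_b)^2 .
\label{eq:trace}
\end{equation}

\subsection{Infinite-Order Expressivity}

\begin{theorem}[Transcendence of Hamiltonian Encoding]\label{thm:ham}
Suppose that $H_1$ is not a multiple of the identity. Then $\mathcal E$ has a unique, everywhere convergent expansion $\mathcal E(u)=\sum_{n\ge0}C_nu^n$, and infinitely many $C_n$ are nonzero. Moreover, $\mathcal E$ is transcendental: some entry is not an algebraic function of $u$.
\end{theorem}

\textit{Proof.} The function $\mathcal E$ is entire, which gives the expansion.

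\emph{Every algebraic entry is constant.} Let an entry $f$ satisfy $\sum_{j=0}^np_jf^j=0$, with polynomials $p_j$ and $p_n\ne0$. Then $|f|\le1+\sum_{j<n}|p_j/p_n|$ on $\mathbb C$, away from the zeros of $p_n$. So $f$ has polynomial growth, and it is a polynomial by Liouville's theorem. Being bounded on $\mathbb R$, it is constant.

\emph{Some entry is not constant.} Otherwise, for every $u$, each eigenvalue $\lambda$ of $\mathbf L_0+u\mathbf L_1$ would have $e^{\Delta t\lambda}$ in the spectrum of $\mathcal E(0)$. Only countably many $\lambda$ have this property. The sum of the squared eigenvalues, $\Tr[(\mathbf L_0+u\mathbf L_1)^2]$, would then take only countably many values. But by Eq.~\eqref{eq:trace} it is a polynomial in $u$ of degree exactly two.

Thus some entry is not algebraic. In particular, its power series does not terminate. \hfill$\blacksquare$

The first step uses only that $f$ is entire and bounded on $\mathbb R$. It therefore applies to every expectation value after any finite number of steps. With the other inputs fixed, each readout either ignores a given input or depends on it transcendentally.

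\section{Discussion and Conclusion}

Positivity explains the separation between the two encodings. The reset map is a channel only for $|u|\le1$, which leaves room for polynomial dependence. A Hamiltonian drive gives a channel for every real $u$, and no nonconstant polynomial is bounded on the whole line. No lower bound on growth is needed.

For Clifford reservoirs, the simplification comes from linearity. The cycles that avoid the reset qubit together form a subspace, and in the inclusion-exclusion over its invariant subspaces all terms of dimension at least two cancel on average. This uses the uniform Clifford ensemble, as does the analysis in Ref.~\cite{XCQL}. We make no claim about circuits of bounded depth.

\appendix

\section{Proof of Theorem~\ref{thm:cliff}: Random Clifford Reservoirs}
\label{app:cliff}

Label the Pauli strings $P_v$ by $v\in V=\mathbb F_2^{2N}$, with the usual nondegenerate alternating form: $\langle v,w\rangle=0$ exactly when $P_v$ and $P_w$ commute. For a subspace $A$, let $G(A)$ be the group of isometries of $A$, that is, of linear bijections $A\to A$ that preserve the form. We use two standard facts.
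\begin{itemize}
\item A Clifford unitary acts by $UP_vU^\dagger=\pm P_{sv}$, and $s$ is uniform in $G(V)$ when $U$ is uniform~\cite{KS}.
\item Witt's theorem~\cite{Taylor}: in a finite-dimensional space with a nondegenerate alternating form, every form-preserving linear bijection between two subspaces extends to an isometry of the whole space. The same is clearly true for the zero form.
\end{itemize}

Let $W$ be the space of labels that act trivially on qubit $1$. It is nondegenerate of dimension $2N-2$, and $V=W^\perp\oplus W$. Let $z\in W^\perp$ be the label of $Z$ on qubit $1$, and put
\begin{equation}
K=\bigcap_{j\in\mathbb Z}s^jW,\qquad z_j=s^jz,\qquad
d=\max\{l\ge0:\ z_1,\dots,z_l\in W\}.
\end{equation}
The number $d$ is finite because $s$ has finite order and $z\notin W$. Moreover,
\begin{equation}
z_0,\dots,z_d\ \text{are orthogonal to each other and to $K$, and are independent modulo $K$.}
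\label{eq:indep}
\end{equation}
Indeed, $s^{-i}$ sends $z_i$ to $z$, and it sends $K$ and $z_{i+1},\dots,z_d$ into $W$. The vector $z$ is orthogonal to $W$ and lies outside it. Since a subspace of $V$ on which the form vanishes has dimension at most $N$, we also get $d\le N-1$.

\subsection{The ESP and the Long-Time State}

Put $c_k(v)=\Tr(\rho_kP_v)$, and write $s^{-1}v=e+w$ with $e\in W^\perp$ and $w\in W$. Equation~\eqref{eq:reset} gives
\begin{equation}
c_k(v)=\pm\theta\,c_{k-1}(w),\qquad
\theta=\begin{cases}1,&e=0,\\u_k,&e=z,\\0,&\text{otherwise.}\end{cases}
\label{eq:back}
\end{equation}

\begin{lemma}[ESP Criterion]\label{lem:esp}
The ESP holds if and only if $K=0$. In that case all of $r_0$ forgets the initial state, for almost every $\bm u$ and whenever $\sup_ku_k<1$.
\end{lemma}

\textit{Proof.} Let $T$ be the order of $s$. If $0\ne v\in K$, then $|c_0(v)|=|c_{-\tau}(v)|$ whenever $T$ divides $\tau$. The initial states $2^{-N}I$ and $2^{-N}(I+P_v)$ then violate the ESP.

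Let $K=0$, and follow any label backward by Eq.~\eqref{eq:back}. If the path reaches $0$, the initial state drops out, because $c_k(0)=1$. Otherwise any $T$ consecutive steps include one with $e\ne0$, since no nonzero orbit of $s$ lies in $W$. For the stated inputs, there is a $\delta<1$ such that infinitely many disjoint blocks of $T$ consecutive inputs lie in $[0,\delta]$. The product of the factors $\theta$ therefore tends to zero. \hfill$\blacksquare$

Now let $Q_j=U^jP_zU^{-j}=\pm P_{z_j}$. After $t$ steps from the maximally mixed state,
\begin{equation}
\rho_k=2^{-N}\prod_{j=1}^{\min(t,\,d+1)}\bigl(I+u_{k+1-j}Q_j\bigr).
\label{eq:state}
\end{equation}
This follows by induction on $t$. The next reset deletes the terms with labels outside $W$, which are exactly those containing $Q_{d+1}$, and multiplies by $I+u_{k+1}Q_0$. Conjugation by $U$ then replaces each $Q_j$ by $Q_{j+1}$.

Since $d+1\le N$, Eq.~\eqref{eq:state} and Lemma~\ref{lem:esp} prove part (b). The labels $z_1,\dots,z_{d+1}$ are independent, so
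\begin{equation}
\|r^*\|_0\le2^{d+1},\quad\text{with equality if no input is zero.}
\label{eq:support}
\end{equation}

\subsection{Reduction to Fixed Vectors}

Consider a random pair $(X,h)$, where $X$ is a subspace of $V$ and $h\in G(X)$. Call it \emph{balanced} if, for every subspace $A$, the probability
\begin{equation}
\pi(A)=\Pr\bigl(A\subseteq X,\ h|_A=a\bigr)
\end{equation}
is the same for all $a\in G(A)$. Let $\fix(h)$ be the number of nonzero vectors fixed by $h$.

\begin{lemma}[Fixed-Vector Identity]\label{lem:fix}
Every balanced pair satisfies $\Pr(X\ne0)=\E\fix(h)$.
\end{lemma}

\textit{Proof.} For each subspace $A$ and each $a\in G(A)$, define $\mu(a)$ recursively by
\begin{equation}
\sum_{B\subseteq A,\ aB=B}\mu(a|_B)=\begin{cases}1,&A=0,\\0,&A\ne0,\end{cases}
\label{eq:mu}
\end{equation}
where $B$ runs over subspaces. Thus $\mu=1$ on the zero space and $\mu=-1$ on a line. Put $M(A)=\sum_{a\in G(A)}\mu(a)$. Over $\mathbb F_2$, invariant lines correspond to nonzero fixed vectors. Taking the expectation of Eq.~\eqref{eq:mu} at $(X,h)$ therefore gives
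\begin{equation}
\Pr(X=0)=1-\E\fix(h)+\sum_{\dim A\ge2}\pi(A)M(A).
\label{eq:sieve}
\end{equation}
We show by induction on the dimension that $M(A)=0$ whenever $\dim A\ge2$. Let $R=A\cap A^\perp$.

Suppose that $R=0$ or $R=A$. Take $X=A$ and $h$ uniform in $G(A)$. By Witt's theorem this pair is balanced, and $G(A)$ is transitive on nonzero vectors, so $\E\fix(h)=1$. By induction, Eq.~\eqref{eq:sieve} for this pair reads $0=M(A)/|G(A)|$.

Otherwise $R\ne0$, and $\dim(A/R)\ge2$ because $A/R$ is nonzero and nondegenerate. Fix $a\in G(A)$; it preserves $R$. For each $a$-invariant subspace $Y\supseteq R$, let $\sigma(Y)$ be the sum of $\mu(a|_B)$ over the invariant $B$ with $B+R=Y$. Equation~\eqref{eq:mu} gives $\sum_{R\subseteq Y'\subseteq Y}\sigma(Y')=0$ for every such $Y$, so $\sigma$ vanishes identically. In particular we have Weisner's identity,
\begin{equation}
\sum_{B+R=A,\ aB=B}\mu(a|_B)=0 .
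\label{eq:weisner}
\end{equation}
If $B+R=A$, then $\dim B\ge2$, and $A=B\oplus R'$ for some $R'\subseteq R$. Every isometry of $B$ extends to $A$ by the identity on $R'$, so all isometries of $B$ have equally many extensions. Summing Eq.~\eqref{eq:weisner} over $a$ thus expresses $M(A)$ as a linear combination of the $M(B)$ with $2\le\dim B<\dim A$. These vanish by induction. \hfill$\blacksquare$

\subsection{The Constants $3/4$ and $3$}

Fix $0\le l\le N-1$, and condition on any possible values $z_1,\dots,z_l\in W$. For $l=0$ there is no conditioning. Let $S$ be the span of these vectors, and put $\Omega=S^\perp\setminus S$. By Eq.~\eqref{eq:indep},
\begin{equation}
q_l:=\frac{|\Omega\cap W|}{|\Omega|}
=\frac{2^{2N-2-l}-2^l}{2^{2N-l}-2^l}
=\frac{4^{N-l-1}-1}{4^{N-l}-1}.
\end{equation}
The conditions say that $sz_{j-1}=z_j$ for $1\le j\le l$. The conditional law is therefore invariant under $s\mapsto gs$ for every $g\in G(V)$ that fixes $S$ pointwise. Witt's theorem now has two consequences.
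\begin{enumerate}
\item[(i)] If $v$ is orthogonal to $z_0,\dots,z_{l-1}$ and outside their span, then $sv$ is uniform on $\Omega$. Indeed, $sv\in\Omega$, and the maps $g$ act transitively on $\Omega$.
\item[(ii)] The pair $(K,s|_K)$ is balanced. Indeed, if $A\subseteq K$ has positive probability, then $A\subseteq W$, $A\perp S$, and $A\cap S=0$ by Eq.~\eqref{eq:indep}. So every $a\in G(A)$ extends to one of the maps $g$, which carries the event $s|_A=\mathrm{id}$ onto the event $s|_A=a$. Both events imply $A\subseteq K$.
\end{enumerate}

By (i) with $v=z_l$, the conditional probability of $d\ge l+1$ is $q_l$. Next, the nonzero fixed vectors in $K$ are exactly the fixed vectors in $\Omega\cap W$. Statement (i) applies to every vector of $\Omega\cap W$, because the span of $z_0,\dots,z_l$ meets $W$ in $S$. Each such vector is thus fixed with probability $1/|\Omega|$. By (ii) and Lemma~\ref{lem:fix}, the conditional probability of $K\ne0$ is also $q_l$. Hence
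\begin{equation}
\Pr(d\ge l,\ K=0)=q_0\cdots q_{l-1}(1-q_l)=\frac{3\cdot4^{N-l-1}}{4^N-1}.
\end{equation}
The case $l=0$ is part (a). Dividing by it gives $\Pr(d\ge l\mid\mathrm{ESP})=4^{-l}$, so
\begin{equation}
\E\bigl[2^{d+1}\bigm|\mathrm{ESP}\bigr]=2+\sum_{l=1}^{N-1}2^l4^{-l}=3-2^{1-N}.
\end{equation}
With Eq.~\eqref{eq:support}, this proves part (c). \hfill$\blacksquare$

\section{Counterexamples to the Literal Infinite-Past Statements}
\label{app:counter}

This appendix is not used in the proofs of the three theorems.

\subsection{Dependence on Infinitely Many Inputs}

Take $N=2$, $m=1$, and $U=(I+i\,\mathrm{SWAP})/\sqrt2$. With $\bm a=(0,0,u_k)$, the Bloch vector of the second qubit is updated by $\bm b\mapsto\frac12(\bm a+\bm b\pm\bm a\times\bm b)$, where the sign plays no role. Distances shrink by a factor of at least $\sqrt2$ at each step, so the ESP holds. The limiting $Z$ component is $\sum_{j\ge0}2^{-j-1}u_{-j}$, which depends on every past input.

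\subsection{Arbitrary Inputs and Initial States}

Keep the notation of Appendix~\ref{app:cliff}. Call a periodic sequence $(w_k)_{k\in\mathbb Z}$ in $W$ \emph{admissible} if
\begin{equation}
w_k=s(w_{k-1}+\epsilon_kz),\qquad\epsilon_k\in\mathbb F_2 .
\end{equation}
The terms $w_0$ of these sequences form a subspace $J=J(s)$, and the sequences with all $\epsilon_k=0$ give $K$. The backward shift $\varphi:w_0\mapsto w_{-1}$ is $s^{-1}$ followed by projection onto $W$, and it is an isometry of $J$.

Start from the product state with all Bloch vectors $(1,1,1)/\sqrt3$, which has no zero Pauli component. If no input is zero, Eq.~\eqref{eq:back} gives $\|x_0\|_0\ge|J|$ for every $\tau$. If every input equals $1$, these $|J|$ components even stay bounded away from zero. We claim that
\begin{equation}
\E\bigl[\,|J|\bigm|\mathrm{ESP}\,\bigr]\ge\tfrac3{16}(N-1).
\label{eq:diverge}
\end{equation}
So the printed bound of Ref.~\cite{XCQL} fails. For the constant input $1$, it fails even if components that tend to zero are not counted.

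To prove the claim, write $g_n$ for the order of the symplectic group of $\mathbb F_2^{2n}$. Counting the images of a pair with $\langle v,w\rangle=1$ gives $b_n:=g_n/g_{n-1}=4^n(4^n-1)/2$. We apply Lemma~\ref{lem:fix} twice.

First, $(J,\varphi)$ is balanced. For $A\subseteq W$ and $a\in G(A)$, the event $\{A\subseteq J,\ \varphi|_A=a\}$ says that $s^{-1}|_A=a+\epsilon(\cdot)z$ for some linear functional $\epsilon$. These are $|A|$ form-preserving embeddings of $A$, and all such embeddings are equally likely by Witt's theorem. A vector $w\in W$ is fixed by $\varphi$ when $s^{-1}w\in\{w,w+z\}$. Hence, for every $N\ge1$,
\begin{equation}
\Pr(J\ne0)=\frac{2(4^{N-1}-1)}{4^N-1}<\frac12 .
\end{equation}

Second, let $D$ be nondegenerate of dimension $2n$. Call a pair $(h,y)$, with $h\in G(D)$ and $0\ne y\in D$, \emph{good} if the largest $h$-invariant subspace of $D\cap y^\perp$ is zero. For uniform $h$, that subspace and the restriction of $h$ to it form a balanced pair, again by Witt's theorem. For each $y$, the pair $(h,y)$ is therefore good with probability $1-(4^n/2-1)/(4^n-1)$. So there are $g_n4^n/2$ good pairs.

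Now let $1\le n\le N-1$. Choose a nondegenerate $D\subseteq W$ of dimension $2n$, which can be done in $g_{N-1}/(g_ng_{N-1-n})$ ways. Choose a good pair $(h,y)$ on $D$. Finally, choose $s'\in G(D^\perp)$ with $J(s')=0$, where $J(s')$ is defined using $z$ and $W\cap D^\perp$; there are at least $g_{N-n}/2$ choices. Since $\langle y,z\rangle=0$, the map $t_yv=v+\langle v,y\rangle z+\langle v,z\rangle y$ is an isometry. Set $s=(s'\oplus h)\,t_y$. For $w'\in W\cap D^\perp$ and $w''\in D$,
\begin{equation}
s(w'+w''+\epsilon z)=s'\bigl(w'+(\epsilon+\langle w'',y\rangle)z\bigr)+hw''.
\end{equation}
The $D^\perp$ part of an admissible sequence for $s$ is admissible for $s'$, and hence zero. The admissible sequences for $s$ are thus exactly the orbits of $h$, with $\epsilon_k=\langle w_{k-1},y\rangle$. It follows that $J(s)=D$, and that $K=0$ because $(h,y)$ is good. It also follows that $s$ determines $D$, $h$, $y$, and then $s'$. Therefore
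\begin{equation}
\Pr(|J|=4^n,\ K=0)\ge\frac1{g_N}\cdot\frac{g_{N-1}}{g_ng_{N-1-n}}\cdot\frac{g_n4^n}{2}\cdot\frac{g_{N-n}}2
=\frac{4^n}{4}\,\frac{b_{N-n}}{b_N}\ge\frac3{16}\,4^{-n}.
\end{equation}
Multiplying by $4^n$, summing over $n$, and dividing by $\Pr(K=0)\le1$ proves Eq.~\eqref{eq:diverge}. \hfill$\blacksquare$

\end{document}
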